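# A Short Proof of Greedy Selection and $k$-Convexity for Bregman Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ decoding samples from a language model after discarding all but its $k$ likeliest next tokens. Noarov et al. placed this rule in a family of *Bregman decoders*, which minimize an $\ell_0$-regularized Bregman divergence in its first (*primal*) or second (*dual*) argument. Their main result is that (i) these decoders are greedy, and (ii) their cost is discretely convex in $k$. Its proof consists of five separate arguments built on optimality equations. In this work, we prove the whole result in about a page, treating the primal and dual cases together. For (i), we swap two coordinates. For (ii), we mix a $(k-1)$-sparse and a $(k+1)$-sparse optimizer into two $k$-sparse distributions of no greater total loss. The proof uses no Lagrange multipliers, convex conjugates or second derivatives. It also shows that dual decoding is greedy for every differentiable, strictly convex generator, which removes the side conditions of the original theorem.

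## 1 Introduction

A large language model (LLM) produces text by repeatedly computing a distribution $p$ over its vocabulary and drawing a token. The distribution is often truncated first. Top-$k$ decoding [2], for instance, retains the $k$ largest entries of $p$ and rescales them.

Noarov et al. [10] derived such rules from an optimization problem: find a distribution close to $p$ in a Bregman divergence, while paying a price $\lambda$ for each retained token. The problem has exponentially many candidate supports. Their main result (Theorems 3.2–3.4 of [10]) reduces it to a binary search. The best support of size $k$ consists of the $k$ likeliest tokens, and its cost is convex in $k$.

The original proof, which is the only one we know of, takes about thirteen pages. It first characterizes the optimizer on a fixed support by a Lagrange multiplier. Three arguments for greediness follow, using loss decompositions, Legendre duality and implicit differentiation. Two more give $k$-convexity, one by dualization and one by a term-by-term estimate of second differences.

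**Comparing optimizers without computing them.** We need just one fact about the optimizer on a fixed support: it does not lower the probability of any retained token. Each remaining step builds a feasible competitor and compares losses coordinate by coordinate.

**Weaker hypotheses.** The dual greedy theorem of [10] assumes three derivatives, a convexity condition on the divergence, and one of two further conditions on the generator. We need none of these. For dual $k$-convexity we keep only the convexity condition, in non-strict form.

### 1.1 A roadmap

Section 2 recalls the setting. Section 3 states **greedy selection** (Theorem 3) and **$k$-convexity** (Theorem 4), and checks that they contain the theorems of [10]. Section 4 gives examples.

The complete proof is in Appendices A–C and relies on no cited result. The swap in Appendix B was used for the Euclidean distance by Kyrillidis et al. [7]. Our main contribution is the mixing argument in Appendix C; see Section 5 for related ideas. Appendix D contains two supplements that the proof does not use.

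## 2 Regularized sparse Bregman decoding

### 2.1 Preliminaries

Let $\Delta_V$ be the probability simplex on $[V]=\{1,\dots,V\}$. For $k\in[V]$, we identify $\Delta_k$ with the set of vectors in $\Delta_V$ that vanish outside $[k]$. We write $\|q\|_0$ for the number of nonzero entries of $q$. Throughout, $p\in\Delta_V$ is fixed and labeled so that $p_1\ge\dots\ge p_V$. Ties and zeros are allowed.

A *generator* is a differentiable, strictly convex function $\phi:[0,1]\to\mathbb R$. Its derivative is then continuous and strictly increasing. Define
$$
\mathrm d_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y).
$$
This function is continuous and nonnegative, and vanishes exactly when $x=y$.

### 2.2 Primal and dual decoding

**The objective.** The loss of a candidate $q\in\Delta_V$ is $F(q)=\sum_{i=1}^V c_i(q_i)$, where
$$
c_i(y)=\mathrm d_\phi(y,p_i)\quad\textbf{(primal)},\qquad\qquad c_i(y)=\mathrm d_\phi(p_i,y)\quad\textbf{(dual)}.
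$$
Given $\lambda\ge0$, the Bregman decoder returns a solution of
$$
\min_{q\in\Delta_V}\ \bigl\{F(q)+\lambda\|q\|_0\bigr\}. \tag{1}
$$
The loss and the cost of retaining the top $k$ tokens are
$$
L(k)=\min_{q\in\Delta_k}F(q),\qquad\qquad \mathrm{cost}(k)=L(k)+\lambda k .
$$
The minimum defining $L(k)$ is attained, by compactness.

**The hypotheses of [10].** In that paper $\phi$ is always convex and differentiable. It is called

- *primal valid* if it is continuously differentiable on $[0,1]$ and strictly convex on $(0,1)$;
- *dual valid* if it has three derivatives on $(0,1]$, $x\phi''(x)\to0$ as $x\downarrow0$, and $\mathrm d_\phi(x,\cdot)$ is strictly convex on $[x,1]\setminus\{0\}$ for every $x\in[0,1]$.

A valid $\phi$ of either kind is affine on no interval, and so is a generator in our sense. In the dual case this is because $\mathrm d_\phi(x,\cdot)$ would vanish on any interval $[x,z]$ where $\phi$ is affine. The boundary case $\phi'(0)=-\infty$, which includes the KL divergence, is covered in Appendix D.2.

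## 3 The structure of primal and dual Bregman decoding

Every numbered statement in this section applies to both decoders.

### 3.1 Renormalization: Retained tokens do not lose mass

**Assumption 1** (One-sided convexity). For every $i\in[V]$, the function $c_i$ is convex on $[p_i,1]$.

In the primal case this always holds, since $c_i$ differs from $\phi$ by an affine function. In the dual case it is part of dual validity; when $p_i=0$, convexity extends to the endpoint by continuity.

**Lemma 2.** *Under Assumption 1, every minimizer $q$ of $F$ on $\Delta_k$ satisfies $q_i\ge p_i$ for all $i\le k$.*

The proof, in Appendix A, moves surplus mass to the coordinates that fall short.

### 3.2 Greedy property: Swapping two tokens

**Theorem 3** (Bregman decoding is greedy). *For every generator $\phi$:*

1. *If $q\in\Delta_V$ and $\|q\|_0\le k$, then $F(q)\ge L(k)$.*
2. *If $q$ solves (1), then $p_i\ge p_j$ whenever $q_i>0=q_j$. That is, the support of $q$ is a set of $\|q\|_0$ likeliest tokens.*

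The proof is in Appendix B. It shows that passing the mass of a retained token to a likelier discarded token lowers the loss.

The primal case contains Theorem 3.2 of [10]. The dual case contains Theorem 3.3 of [10], which requires dual validity, $\phi'(0)=0$, and one of the following:

- (A1) $\phi'$ is convex;
- (A2) $\phi$ and $x\mapsto x\phi''(x)/\phi'(x)$ are nondecreasing.

### 3.3 $k$-convexity: Mixing two optimizers

**Theorem 4** (The cost is discretely convex). *For every generator $\phi$, if Assumption 1 holds, then*
$$
2\,\mathrm{cost}(k)\le \mathrm{cost}(k-1)+\mathrm{cost}(k+1)\qquad\text{for }2\le k\le V-1 .
$$

By Section 3.1, this contains both parts of Theorem 3.4 of [10].

**Consequences for computation.** Let $k^*$ minimize $\mathrm{cost}$. By Theorem 3, every $q\in\Delta_V$ satisfies
$$
F(q)+\lambda\|q\|_0\ \ge\ \mathrm{cost}(\|q\|_0)\ \ge\ \mathrm{cost}(k^*).
$$
Hence any minimizer of $F$ on $\Delta_{k^*}$ solves (1). By Theorem 4, the increments $\mathrm{cost}(k+1)-\mathrm{cost}(k)$ are nondecreasing. We may therefore take $k^*$ to be the first $k$ with a nonnegative increment, or $V$ if there is none. Bisection finds it with $O(\log V)$ evaluations of the cost.

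**Proving Theorem 4.** An optimizer for $k+1$ may use two tokens that an optimizer for $k-1$ may not. In Appendix C we form two new vectors and give one of these tokens to each. On the first $k-1$ tokens we use complementary mixtures of the two optimizers. A single choice of mixing weight makes both new vectors sum to one.

## 4 Examples

**Bregman $\alpha$-decoding.** For $\alpha>1$, the function $\phi(x)=x^\alpha/[\alpha(\alpha-1)]$ is a generator. Its dual loss has derivative $c_i'(y)=y^{\alpha-1}(1-p_i/y)$, a product of two nonnegative nondecreasing functions on $(p_i,1]$. So Assumption 1 holds, and both theorems apply to both decoders. Appendix D.2 covers $0<\alpha<1$, as well as $\phi(x)=x\log x$, whose primal decoder uses the standard top-$k$ rescaling.

**A dual decoder outside (A1) and (A2).** Let $\phi(x)=12x^2-x^3$. It has $\phi'(0)=0$ and is dual valid, since $\partial_y^2\mathrm d_\phi(x,y)=24-12y+6x>0$. However, $\phi'$ is strictly concave, and $x\phi''(x)/\phi'(x)=(8-2x)/(8-x)$ is strictly decreasing. Theorem 3 thus extends the result of [10] even among dual valid generators.

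**Assumption 1 cannot be omitted from Theorem 4.** Consider dual decoding with $\phi(x)=e^{-12x}$ and $p=(\frac13,\frac13,\frac13)$. Each $c_i$ equals
$$
c(y)=e^{-4}\bigl(1-(1+s)e^{-s}\bigr),\qquad s=12y-4,
$$
which increases on $[\frac13,1]$. We have $L(1)=2c(0)+c(1)$ and $L(3)=0$. Every vector in $\Delta_2$ has an entry of at least $\frac12$, so $L(2)\ge c(0)+c(\frac12)$. Since $e^2>6$,
$$
c(1)<e^{-4}<2e^{-4}(1-3e^{-2})=2c(\tfrac12).
$$
Therefore $L(1)+L(3)<2L(2)$.

## 5 Related work

**LLM decoding.** The decoders studied here, and the greedy and $k$-convexity theorems under the hypotheses recalled above, are due to Noarov et al. [10]. Lemma 2 is also implicit in their work, where it follows from the optimality equations. Ji et al. [5] give another account of decoding rules as optimization over the simplex.

**Sparse projection.** Kyrillidis et al. [7, Theorem 1] proved that sparse Euclidean projection onto the simplex is greedy. Our proof of Theorem 3 is their swap, with the observation that it works in either argument of a Bregman divergence. The swap is also the basic step in the rearrangement inequality [4]. Beck and Hallak [1] studied the Euclidean $\ell_0$ proximal map over symmetric sets. Their *second order monotonicity*, which they establish for the simplex, is a Euclidean precursor of $k$-convexity. Pan and Yan [11] solved the $\ell_0$-regularized problem for relative entropy as a step in a Bregman proximal gradient method.

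**Bregman projection.** Primal projections without a sparsity penalty are treated in [6, 8]. Lim and Wright [8] use the related fact that such projections preserve the order of the coordinates.

**Exchange arguments.** Replacing two solutions by two others with the same sum is a standard device in network flows [3] and discrete convex analysis [9]. Appendix C follows this pattern, with an explicit mixture suited to the simplex. Thekumparampil et al. [12] proved a related diminishing-returns property, the submodularity of logarithmic water-filling, by comparing water levels and applying Karamata's inequality.

## 6 Discussion

Greedy selection and $k$-convexity both follow from direct comparisons between feasible points, and the dual case needs no more work than the primal.

*Other separable losses.* The proof uses the Bregman form in two ways. Each $c_i$ is continuous and uniquely minimized at $p_i$, and the difference in (2) below has the sign of $p_j-p_i$. Any separable loss with these properties is greedy, and is $k$-convex under Assumption 1.

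*The scope of dual $k$-convexity.* Section 4 shows that strict convexity of $\phi$ alone is not enough. We do not know an exact description of the generators whose dual cost is convex in $k$ for every $p$.

## Appendix A. Proof of Lemma 2

Since $\sum_{i\le k}p_i\le1\le\sum_{i\le k}\max(p_i,q_i)$, there is an $r\in\Delta_k$ with
$$
p_i\le r_i\le\max(p_i,q_i)\qquad\text{for all } i\le k .
$$
Each $c_i$ is nondecreasing on $[p_i,1]$, because it is convex there and minimized at $p_i$. For $i\le k$ there are two cases:

- If $q_i\ge p_i$, then $p_i\le r_i\le q_i$, so $c_i(r_i)\le c_i(q_i)$.
- If $q_i<p_i$, then $r_i=p_i$, so $c_i(r_i)<c_i(q_i)$.

If the second case ever occurred, we would have $F(r)<F(q)$, contradicting the minimality of $q$. ∎

## Appendix B. Proof of the greedy property in Theorem 3

Suppose $q_i>0=q_j$, and let $q'$ be $q$ with these two entries swapped. Then $q'\in\Delta_V$ and $\|q'\|_0=\|q\|_0$. The only term of $\mathrm d_\phi(x,y)$ involving both variables is $-x\phi'(y)$. All other terms cancel in $F(q)-F(q')$, leaving
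$$
F(q)-F(q')=
\begin{cases}
q_i\,\bigl(\phi'(p_j)-\phi'(p_i)\bigr)&\text{(primal)},\\[2pt]
(p_j-p_i)\,\bigl(\phi'(q_i)-\phi'(0)\bigr)&\text{(dual)}.
\end{cases}\tag{2}
$$
As $\phi'$ is strictly increasing, both expressions have the sign of $p_j-p_i$. So $q$ cannot solve (1) if $p_j>p_i$. This proves part 2.

For part 1, suppose $\|q\|_0\le k$ and $q\notin\Delta_k$. Then there are indices $j\le k<i$ with $q_i>0=q_j$. Since $p_j\ge p_i$, swapping these entries does not increase $F$, and it leaves one fewer nonzero entry outside $[k]$. Repeating this, we reach a point of $\Delta_k$. Hence $F(q)\ge L(k)$. ∎

## Appendix C. Proof of discrete convexity in Theorem 4

Let $a\in\Delta_{k-1}$ attain $L(k-1)$, and let $b\in\Delta_{k+1}$ attain $L(k+1)$. Choose $\theta\in[0,1]$ with
$$
b_k=\theta\,(b_k+b_{k+1}).
$$
Define $u$ and $v$ by the following table, with all later coordinates zero:
$$
\begin{array}{c|ccc}
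 & i<k & i=k & i=k+1\\ \hline
a & a_i & 0 & 0\\
b & b_i & b_k & b_{k+1}\\ \hline
u & (1-\theta)a_i+\theta b_i & b_k & 0\\
v & \theta a_i+(1-\theta)b_i & 0 & b_{k+1}
\end{array}
$$
By the choice of $\theta$,
$$
\sum_i u_i=(1-\theta)+\theta\,(1-b_k-b_{k+1})+b_k=1 .
$$
Since $u+v=a+b$, the entries of $v$ also sum to one. Thus $u$ and $v$ are probability vectors, each with at most $k$ nonzero entries.

Next, every coordinate satisfies
$$
c_i(u_i)+c_i(v_i)\le c_i(a_i)+c_i(b_i). \tag{3}
$$
For $i<k$, this holds because Lemma 2 places $a_i$ and $b_i$ in $[p_i,1]$, where $c_i$ is convex. For $i\ge k$, it is an equality, because $(u_i,v_i)$ is a reordering of $(a_i,b_i)$.

Applying part 1 of Theorem 3 to $u$ and $v$, and then summing (3), gives
$$
2L(k)\ \le\ F(u)+F(v)\ \le\ F(a)+F(b)\ =\ L(k-1)+L(k+1).
$$
Adding $2\lambda k$ to both sides proves the theorem. ∎

## Appendix D. Supplementary details

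### D.1 Recovering the renormalization equations

To evaluate $L(k)$ numerically, [10] uses the equations
$$
\phi'(q_i)-\phi'(p_i)=\nu\quad\text{(primal)},\qquad\qquad \phi''(q_i)(q_i-p_i)=\nu\quad\text{(dual)}.
$$
Both say that $c_i'(q_i)=\nu$, and both follow quickly from Lemma 2.

**Proposition 5.** *Let $\phi$ be valid for the decoder in question, and let $\sum_{i\le k}p_i<1$. Then $F$ has a unique minimizer on $\Delta_k$. It is the only $q\in\Delta_k$ for which $q_i>p_i$ for all $i\le k$ and $c_1'(q_1)=\dots=c_k'(q_k)$.*

*Proof.* Validity makes $c_i$ differentiable and strictly convex on $[p_i,1]$, with $c_i'(p_i)=0$. By Lemma 2, all minimizers lie in the convex set $K=\{q\in\Delta_k:q_i\ge p_i\text{ for }i\le k\}$. There $F$ is strictly convex, so the minimizer $q$ is unique.

If $q_j>p_j$, we can move a little mass from $j$ to any other $i\le k$ and remain in $K$. Minimality then gives $c_i'(q_i)\ge c_j'(q_j)>0$, and so $q_i>p_i$. At least one such $j$ exists, because $\sum_{i\le k}p_i<1$. Hence every index in $[k]$ can serve as $j$, and the derivatives are all equal.

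Conversely, suppose $q\in K$ has $c_i'(q_i)=\nu$ for all $i\le k$. Convexity gives $F(r)-F(q)\ge\nu\sum_{i\le k}(r_i-q_i)=0$ for every $r\in K$, so $q$ is the minimizer. ∎

If instead $\sum_{i\le k}p_i=1$, the unique minimizer is $p$.

### D.2 Infinite slope at zero

Let $\phi$ be continuous and strictly convex on $[0,1]$ and differentiable on $(0,1]$, with $\phi'(0)=-\infty$. Use the conventions $\mathrm d_\phi(0,0)=0$ and $\mathrm d_\phi(x,0)=+\infty$ for $x>0$. Put $m=\|p\|_0$, so that $L(k)=0$ for $k\ge m$. Theorems 3 and 4 remain true.

*Primal case.* Here $F=+\infty$ outside $\Delta_m$. On $\Delta_m$, the loss is continuous and involves $\phi'$ only at the positive numbers $p_1,\dots,p_m$. Appendices A–C therefore apply unchanged with $V$ replaced by $m$. The remaining inequalities, those with $k\ge m$, hold because $L(k)=0$ and $F\ge0$.

*Dual case.* Here $F(q)=+\infty$ unless the support of $q$ contains $[m]$. So $p$ is the unique solution of (1), and for $k<m$ every vector with at most $k$ nonzero entries has infinite loss. Both theorems follow at once, with the inequalities read in $[0,+\infty]$.
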